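\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{Accelerated Asynchronous Prescribed-Time Event-Triggered Control for Undirected Matrix-Scaled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article develops an event-triggered controller that brings single integrators with definite, possibly nonsymmetric, scaling matrices on a connected undirected graph to matrix-scaled consensus at a prescribed time $T$. The agents share a clock, broadcast only their scaled states, and may do so asynchronously. Each stores one additional vector. When the controller is tuned to the condition number $\chi$ of the network and the asymmetry angle $\theta$ of the scalings, the inputs tend to zero and each agent broadcasts $O(\sqrt{\chi}\sec\theta+\sec^2\theta)$ times per halving of the remaining time. The design of Sunny and Warier takes at least order $\chi\sec^2\theta$ samples per halving when the scalings are symmetric or are a common rotation. We show that their input bound can fail, and that no gain or synchronous schedule lets their control law match the new count on large rings with a common nonzero rotation. For fixed $\theta>0$, the synchronous version of the new controller uses an order-optimal number of rounds among linear-span protocols, in the worst case over networks of sufficiently large state dimension. A variant without global network data loses asymptotically only a squared logarithmic factor.
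\end{abstract}

\section{Introduction}
Teams of vehicles, sensors and power sources coordinate by exchanging messages with nearby members. The purpose of the exchange is often to reach a prescribed relation among their states, and its cost is largely the number of messages sent.

Scaled consensus \cite{roy} asks the states to settle at given ratios. Matrix-scaled consensus (MSC) \cite{trinhconf,trinh} replaces the ratios by positive or negative definite matrices, which can encode rotated clusters and formations. The matrices need not be symmetric. The closed loop can therefore have complex eigenvalues, and it is in general not a gradient flow.

When a task has a deadline, convergence can be scheduled through a gain that diverges at the terminal time \cite{song}, and analyzed by stretching the time axis \cite{yucelen}. Event-triggered versions are given in \cite{kurtoglu,chenyuhao}, and the conflict between finite-time consensus and the exclusion of Zeno behavior is examined in \cite{yuchen}. The closest work to the present one is that of Sunny and Warier \cite{sw}, who obtain prescribed-time MSC with a sampled trigger. Their theorem requires common sampling instants and global data on the spectrum, the degrees and the scalings. On a ring of $n$ agents with a common rotation, their protocol makes at least order $n^2$ broadcasts per agent each time the remaining time is halved.

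Faster methods are known in distributed optimization. Synchronous algorithms whose round count grows with the square root of the graph condition number are given in \cite{scaman} for gradient problems and in \cite{kovalev} for monotone operators. The latter count is linear in the condition number of the operators. Acceleration under random Poisson activations is obtained in \cite{even}. These results do not cover state-dependent asynchronous broadcasts. Conversely, the event-triggered designs of \cite{kia,nowzari,berneburg} do not establish a square-root count.

This article obtains such a count for MSC, in both the graph and the conditioning of the scalings at a fixed asymmetry angle. It holds under an asynchronous trigger whose threshold and waiting time are absolute constants (Theorem~\ref{main}). On the ring, the count falls from order $n^2$ to order $n$. Theorem~\ref{blind} removes all global network data. Theorem~\ref{span} gives a matching lower bound on rounds for linear-span protocols in high dimension. Theorem~\ref{static} shows that the law of \cite{sw} cannot reach order $n$ with synchronous broadcasts.

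The controller has the proportional--integral structure of \cite{freeman,kia}. Its trigger combines an edge-based threshold as in \cite{nowzari} with a waiting time as in \cite{selivanov}, and sampling errors are treated by Wirtinger's inequality as in \cite{liu}. Our contributions to the design are a local matrix weight that absorbs the asymmetry of the scalings, and a Lyapunov estimate in which the accelerated rate coexists with an error tolerance independent of the network.

Section 2 fixes the notation and reviews the result to be improved. Section 3 contains the controller, the theorems and their proofs, and remarks on implementation. Section 4 gives the conclusions.

\section{Problem Statement and Preliminaries}
\textit{Notations:} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For a symmetric positive definite $P$, let $\|v\|_P^2=v^TPv$. The semidefinite order is $\preceq$, and $\mathrm i=\sqrt{-1}$. A square matrix $M$, not necessarily symmetric, is definite if $v^TMv$ has the same nonzero sign for all $v\ne0$. This sign is $\sgn(M)$, and $|M|=\sgn(M)M$. Dropping the agent index denotes the stacked vector or the block diagonal matrix.

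\textit{Network graph:} The graph $\mathcal G$ is undirected and connected, with $n\ge2$ nodes, neighbor sets $\mathcal N_i$, degree matrix $\mathcal D$ and Laplacian $\mathcal L\preceq2\mathcal D$. The smallest nonzero eigenvalue of $\mathcal L$ is $\lambda_2$, and $\bar L=\mathcal L\otimes I_d$.

\begin{lemma}[Wirtinger's inequality, see \cite{liu}]\label{wirt}
Let $f:[a,a+l]\to\mathbb R^d$ be absolutely continuous, with $f'$ square integrable and $f(a)=0$. For every symmetric positive definite $P$,
\[
\int_a^{a+l}\|f\|_P^2\le\frac{4l^2}{\pi^2}\int_a^{a+l}\|f'\|_P^2 .
\]
\end{lemma}

\textit{Problem Statement:} Agent $i$ obeys $\dot x_i=u_i\in\mathbb R^d$ and has a definite scaling matrix $S_i$. Given $T>0$, we seek bounded inputs such that
\begin{equation}\label{goal}
\lim_{t\to T}S_ix_i(t)=x^v:=\Big(\sum_j|S_j|^{-1}\Big)^{-1}\sum_j\sgn(S_j)x_j(0)\qquad\text{for all }i .
\end{equation}
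The point $x^v$ is the one selected by the standard protocol \cite{trinhconf}. Let $\hat x_i$ be the state of agent $i$ at its latest broadcast, and put
\[
e_i=\hat x_i-x_i,\qquad \hat z_i=\sum_{j\in\mathcal N_i}(S_i\hat x_i-S_j\hat x_j),\qquad \ell(t)=\ln\frac{T}{T-t}.
\]

Let $H_i=(|S_i|+|S_i|^T)/2$, and let $\lambda_+$ be the smallest nonzero eigenvalue of $H\bar L$. Define $\theta\in[0,\pi/2)$, $\omega$ and $\chi$ by
\begin{equation}\label{params}
\tan\theta=\max_i\big\|H_i^{-1/2}(|S_i|-H_i)H_i^{-1/2}\big\|,\qquad
\omega=\max_i2|\mathcal N_i|\,\|H_i\|,\qquad \chi=\frac{\omega}{\lambda_+}.
\end{equation}
Symmetric scalings have $\theta=0$, and for a common planar rotation $\theta$ is the angle of rotation. One has $\lambda_+\ge\lambda_2\min_i\lambda_{\min}(H_i)$.

\begin{lemma}\label{alg}
Let $G=H^{-1}$, and let $\Pi$ be the $G$-orthogonal projection whose kernel is $\ker\bar L$. For all $v\in\mathbb R^{nd}$,
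\[
v^T|S|^{-1}v=\big\||S|^{-1}v\big\|_H^2\ge\cos^2\theta\,\|v\|_G^2,\qquad
v^T\bar Lv\ge\lambda_+\|\Pi v\|_G^2 .
\]
\end{lemma}
\begin{proof}
The equality follows on substituting $v=|S|p$. Write $|S|=H^{1/2}(I+N)H^{1/2}$, where $N$ is skew-symmetric and $\|N\|=\tan\theta$. The symmetric part of $(I+N)^{-1}$ is $(I+N^TN)^{-1}\succeq\cos^2\theta\,I$, which gives the first inequality. The second is the Rayleigh bound for $H\bar L$, which is self-adjoint in the $G$-inner product and has kernel $\ker\bar L$.
\end{proof}

The design in \cite{sw} uses
\begin{equation}\label{old}
u_i=-\mu(t)\sgn(S_i)\hat z_i
\end{equation}
with $\mu=\beta/(T-t)$ and $\beta>1/\operatorname{Re}\Lambda_1$, where $\Lambda_1$ is a nonzero eigenvalue of $|S|\bar L$ of least real part. Put $\underline\lambda_i=\lambda_{\min}(H_i)$, $\bar\lambda_i=\|S_i\|^2$, $\underline\lambda=\min_i\underline\lambda_i$ and $\bar\lambda=\max_i\bar\lambda_i$, and fix $\sigma\in(0,1)$. The common sampling instants are less than $\Delta$ apart in the variable $\ell$, and agent $i$ broadcasts at those at which the following inequality holds:
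\begin{equation}\label{oldtrig}
\|S_ie_i\|^2\ge\frac{\sigma\underline\lambda_i^2\,\|\hat z_i\|^2}{2|\mathcal N_i|^2(\bar\lambda_i+\bar\lambda)};
\qquad
\Delta=\frac{(1-\sigma)\underline\lambda}{4\beta\bar\lambda\max_i|\mathcal N_i|}.
\end{equation}
If the scalings are symmetric or are a common rotation, then $\operatorname{Re}\Lambda_1=\lambda_+$. The number of samples per unit of $\ell$ is then at least $1/\Delta>2\chi\sec^2\theta$.

The trigger need not lower this order. Take a ring with every $S_i$ a rotation by $\theta$, so that $\chi=1/\sin^2(\pi/n)$. After a common broadcast, $\|S_ie_i\|=\gamma\|\hat z_i\|$, where $\gamma$ is the integral of $\mu$ since that broadcast. Hence all agents broadcast again while
\[
\gamma<\tfrac14\sqrt\sigma\cos\theta+\tfrac18(1-\sigma)\cos\theta\le\tfrac14\cos\theta .
\]
This gives at least $4\beta\sec\theta>\chi\sec^2\theta$ broadcasts per agent per unit of $\ell$.

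The same network shows that the boundedness assertion of \cite[Theorem 1]{sw} does not hold as stated. Identify $\mathbb R^2$ with $\mathbb C$, and take $n=4$, $\theta=\pi/3$, $\sigma=1/25$ and $S_jx_j(0)=\mathrm i^j$. Then $\operatorname{Re}\Lambda_1=1$ and $\beta\Delta=0.06$. Choose $\beta=1.05$ and the spacing $0.05/\beta$ in $\ell$. Since $0.05>\frac14\sqrt\sigma\cos\theta$, every agent broadcasts at every sample. The scaled state is an eigenvector of $\mathcal L$ with eigenvalue $2$. Each sample therefore multiplies $\|u\|^2$ by
\[
|1-0.1e^{\mathrm i\pi/3}|^2e^{0.1/1.05}=0.91\,e^{2/21}>1,
\]
and the inputs are unbounded.

Our aim is to achieve \eqref{goal} with a valid input bound, without common sampling instants, and with order $\sqrt\chi$ broadcasts per unit of $\ell$.

\section{Distributed Prescribed-Time Event-Triggered Control}
Let $\mu:[0,T)\to(0,\infty)$ be a continuous gain shared by the agents. We use the transformed time $\tau(t)=\int_0^t\mu$, and a prime denotes the right derivative with respect to $\tau$.

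Fix a common scalar $\alpha>0$. Agent $i$ forms from its own data the weight
\[
\Theta_i=2|\mathcal N_i|I_d+\alpha H_i^{-1}.
\]
It keeps a vector $y_i\in\mathbb R^d$, which is never transmitted, and applies
\begin{equation}\label{law}
\begin{aligned}
u_i&=-\mu(t)\,(\Theta_iS_i)^{-1}\big[\hat z_i+\alpha\sgn(S_i)(x_i-y_i)\big],\\
\dot y_i&=-\frac{\mu(t)}{\alpha}\sgn(S_i)\hat z_i,\qquad y_i(0)=x_i(0).
\end{aligned}
\end{equation}
A law of the form \eqref{old} thus drives $y_i$, and $x_i$ is attracted to $y_i$. The triggering function is
\[
f_i=\|S_ie_i\|_{\Theta_i}^2-\frac{\phi_i}{24},\qquad
\phi_i=\sum_{j\in\mathcal N_i}\|S_i\hat x_i-S_j\hat x_j\|^2 .
\]
Let $\hat\tau_i$ be the transformed time of the latest broadcast of agent $i$. All agents broadcast at $t=0$. Afterwards, agent $i$ broadcasts as soon as
\begin{equation}\label{trig}
\tau-\hat\tau_i\ge\tfrac14\quad\text{and}\quad f_i\ge0 .
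\end{equation}
The test uses only the agent's own state and the messages already received, and it is repeated whenever a message arrives.

The analysis covers more than this rule. Call a broadcast pattern \emph{admissible} if all agents broadcast at $t=0$, there are finitely many broadcasts in $[0,t]$ for each $t<T$, and at every time each agent satisfies $\tau-\hat\tau_i\le1/4$ or $f_i\le0$. For example, each agent may use its own aperiodic schedule with gaps of at most $1/4$ in $\tau$. Finally, set
\begin{equation}\label{K}
K(\alpha)=\Big(1+\frac\omega\alpha\Big)\sec^2\theta+\frac{\alpha}{\lambda_+},\qquad
\alpha_*=\sqrt{\omega\lambda_+}\,\sec\theta,\qquad
K_*=K(\alpha_*)=2\sqrt\chi\sec\theta+\sec^2\theta .
\end{equation}

\begin{theorem}\label{main}
Let $\mathcal G$ be undirected and connected, let the $S_i$ be definite, and let $\alpha>0$. Write $K=K(\alpha)$ and $D_0^2=K\sum_i\|S_ix_i(0)-x^v\|_{\Theta_i}^2$. Under \eqref{law}, for every initial state, every admissible pattern and all $t<T$,
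\begin{equation}\label{est}
\|S_ix_i(t)-x^v\|\le2D_0\,e^{-\tau(t)/(36K)},\qquad
\|S_iu_i(t)\|\le8D_0\,\mu(t)\,e^{-\tau(t)/(36K)} .
\end{equation}
The rule \eqref{trig} generates an admissible pattern in which each agent broadcasts at most $1+4\tau(t)$ times in $[0,t]$.

In particular, for $\mu=\beta/(T-t)$, the objective \eqref{goal} holds for every $\beta>0$, and $u(t)\to0$ as $t\to T$ if $\beta>36K$. With $\alpha=\alpha_*$, $\beta=40K_*$ and the rule \eqref{trig}, the inputs are bounded and tend to zero, and each agent broadcasts at most
\[
1+160\big(2\sqrt\chi\sec\theta+\sec^2\theta\big)\ln\frac{T}{T-t}
\]
times in $[0,t]$.
\end{theorem}

\begin{proof}
Under \eqref{trig}, two broadcasts of one agent are at least $1/4$ apart in $\tau$. This gives the count and excludes infinite cascades at one instant. Between broadcasts, the closed loop is an affine differential equation and each $f_i$ is continuous. The solution therefore exists on $[0,T)$, and the pattern is admissible. It remains to prove \eqref{est}, since the last assertions follow from it with $\tau=\beta\ell$.

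We first pass to error coordinates. Let
\[
\xi_i=S_ix_i-x^v,\quad \epsilon_i=S_ie_i,\quad \hat\xi=\xi+\epsilon,\quad
w=\alpha|S|^{-1}\xi,\quad \eta_i=\alpha\sgn(S_i)(S_i^{-1}x^v-y_i).
\]
Then $\hat z=\bar L\hat\xi$, and \eqref{law} becomes
\begin{equation}\label{cl}
\Theta\xi'=-w-\eta-\hat z,\qquad \eta'=\hat z .
\end{equation}
The definition of $x^v$ gives $\sum_i\eta_i(0)=0$, and \eqref{cl} preserves this sum. Hence there is a unique $\psi$ with $\bar L\psi=\eta$ and $\Pi\psi=\psi$, and it satisfies $\psi'=\Pi\hat\xi$. Write $\|\cdot\|_*=\|\cdot\|_{\Theta^{-1}}$ and
\[
Q=\xi^Tw,\qquad Z=\hat\xi^T\bar L\hat\xi=\tfrac12\sum_i\phi_i,\qquad
\Psi=\psi^T\bar L\psi,\qquad E=\|\xi\|_\Theta^2+\Psi .
\]
Split $K=A+B$, where $A=(1+\omega/\alpha)\sec^2\theta\ge1$ and $B=\alpha/\lambda_+$.

The weights satisfy
\[
\bar L\preceq\Theta,\qquad \alpha G\preceq\Theta\preceq(\omega+\alpha)G .
\]
The first relation implies $\bar L\Theta^{-1}\bar L\preceq\bar L$. Lemma~\ref{alg} gives $\|w\|_H^2=\alpha Q$, $Q\ge\alpha\cos^2\theta\|\xi\|_G^2$ and $\Psi\ge\lambda_+\|\psi\|_G^2$. Since $\Pi$ does not increase the $G$-norm, we obtain
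\begin{align}
&\|w\|_*^2\le Q\le\|\xi\|_\Theta^2,\qquad \|\hat z\|_*^2\le Z,\qquad \|\eta\|_*^2\le\Psi,\label{b1}\\
&\|\xi\|_\Theta^2\le AQ,\qquad \|\Pi\xi\|_\Theta^2\le AQ,\qquad \|\Pi\epsilon\|_\Theta^2\le A\|\epsilon\|_\Theta^2,\label{b2}\\
&|w^T\psi|\le\|w\|_H\|\psi\|_G\le\sqrt{BQ\Psi},\qquad \|\psi\|_\Theta^2\le AB\Psi .\label{b3}
\end{align}
In \eqref{b1}, the upper bound on $Q$ follows from $Q\le\|\xi\|_\Theta\|w\|_*\le\|\xi\|_\Theta\sqrt Q$.

Now consider the Lyapunov function $V=V_1+V_2/(8K)$, where
\[
V_1=\tfrac12\|\xi\|_\Theta^2+\tfrac12\Psi+\tfrac12\xi^T\eta+\tfrac14\|\eta\|_*^2,\qquad
V_2=\xi^T\Theta\psi+\tfrac12\Psi .
\]
The first part will absorb the measurement errors, and the second will supply the rate. From
\[
V_1=\tfrac14\|\xi\|_\Theta^2+\tfrac14\|\Theta\xi+\eta\|_*^2+\tfrac12\Psi
\]
we get $E/4\le V_1\le E$. By \eqref{b3} and $\sqrt{AB}\le K/2$, we have $|\xi^T\Theta\psi|\le KE/4$. As $K\ge1$, it follows that
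\begin{equation}\label{equiv}
\tfrac7{32}E\le V\le\tfrac{35}{32}E .
\end{equation}

Along \eqref{cl},
\begin{align*}
(\tfrac12\|\xi\|_\Theta^2)'&=-Q-\xi^T\eta-\xi^T\hat z, &
(\tfrac12\Psi)'&=\eta^T\hat\xi=\psi^T\hat z,\\
(\xi^T\eta)'&=\xi^T\hat z-(w+\eta+\hat z)^T\Theta^{-1}\eta, &
(\tfrac12\|\eta\|_*^2)'&=\hat z^T\Theta^{-1}\eta .
\end{align*}
Using $\xi^T\hat z=Z-\epsilon^T\hat z$, we find
\[
V_1'=-Q-\tfrac12Z-\tfrac12\|\eta\|_*^2-\tfrac12w^T\Theta^{-1}\eta+\epsilon^T\eta+\tfrac12\epsilon^T\hat z .
\]
By \eqref{b1} and Young's inequality, the last three terms are at most
\[
\tfrac38Q+\tfrac16\|\eta\|_*^2,\qquad
\tfrac32\|\epsilon\|_\Theta^2+\tfrac16\|\eta\|_*^2,\qquad
\tfrac38\|\epsilon\|_\Theta^2+\tfrac16Z,
\]
respectively. Therefore
\begin{equation}\label{V1}
V_1'\le-\tfrac58Q-\tfrac16\|\eta\|_*^2-\tfrac13Z+\tfrac{15}8\|\epsilon\|_\Theta^2 .
\end{equation}
In the derivative of $V_2$ the terms $\psi^T\hat z$ cancel, and \eqref{b2}--\eqref{b3} give
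\begin{align}
V_2'&=-\Psi-w^T\psi+\xi^T\Theta\Pi(\xi+\epsilon)\nonumber\\
&\le-\Psi+\sqrt{BQ\Psi}+AQ+A\sqrt Q\,\|\epsilon\|_\Theta
\le-\tfrac12\Psi+\tfrac32KQ+\tfrac12K\|\epsilon\|_\Theta^2 .\label{V2}
\end{align}
Also, \eqref{cl} and \eqref{b1} give $\|\xi'\|_\Theta^2\le3(Q+\|\eta\|_*^2+Z)$. Combining this with \eqref{V1} and \eqref{V2}, and using $\frac58-\frac3{16}-\frac16>\frac14$, yields
\[
V'\le-\frac Q4-\frac{\Psi}{16K}-\frac1{18}\|\xi'\|_\Theta^2-\frac Z6+2\|\epsilon\|_\Theta^2 .
\]
By \eqref{b2} and \eqref{equiv}, $Q/4+\Psi/(16K)\ge E/(16K)\ge V/(18K)$. With $r=1/(36K)$, we thus have
\begin{equation}\label{diss}
(e^{2r\tau}V)'\le e^{2r\tau}\sum_i\Big(2\|\epsilon_i\|_{\Theta_i}^2-\frac1{18}\|\xi_i'\|_{\Theta_i}^2-\frac{\phi_i}{12}\Big).
\end{equation}

Next, integrate \eqref{diss} from $0$ to $\tau$, treating each agent separately. When the latest broadcast of agent $i$ is more than $1/4$ old, admissibility gives $f_i\le0$, so its summand is nonpositive. The remaining times form finitely many intervals of length at most $1/4$. On each such interval $I$, the error $\epsilon_i$ starts at zero and $\epsilon_i'=-\xi_i'$. Lemma~\ref{wirt} gives
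\[
\int_I2e^{2rs}\|\epsilon_i\|_{\Theta_i}^2\,ds
\le\frac{e^{r/2}}{2\pi^2}\int_Ie^{2rs}\|\xi_i'\|_{\Theta_i}^2\,ds,
\]
and $e^{r/2}/(2\pi^2)<1/18$ because $r\le1/36$. The integral of every summand is therefore nonpositive. Since $V$ is continuous at broadcasts, \eqref{equiv} yields
\begin{equation}\label{decay}
E(\tau)\le5e^{-2r\tau}E(0).
\end{equation}

To bound the input, let $M(\tau)=\sup_{s\le\tau}e^{rs}\|\xi'(s)\|_\Theta$, which is finite. The agents whose latest broadcast is more than $1/4$ old contribute at most $Z/12$ to $\|\epsilon\|_\Theta^2$. By the Cauchy--Schwarz inequality, the others contribute at most
\[
\tfrac14\int_{\max(0,\tau-1/4)}^\tau\|\xi'\|_\Theta^2\le\big(0.28\,e^{-r\tau}M\big)^2 .
\]
Hence
\[
\sqrt Z\le\|\xi\|_\Theta+\|\epsilon\|_\Theta\le\|\xi\|_\Theta+0.3\sqrt Z+0.28\,e^{-r\tau}M,
\]
and so $\sqrt Z\le1.5\|\xi\|_\Theta+0.4e^{-r\tau}M$. By \eqref{cl} and \eqref{b1},
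\[
\|\xi'\|_\Theta\le\|\xi\|_\Theta+\sqrt\Psi+\sqrt Z\le2.7\sqrt E+0.4\,e^{-r\tau}M .
\]
Multiply by $e^{r\tau}$, apply \eqref{decay}, and take the supremum. This gives $0.6M\le2.7\sqrt{5E(0)}$, whence
\begin{equation}\label{speed}
\|\xi'(\tau)\|_\Theta\le11e^{-r\tau}\sqrt{E(0)} .
\end{equation}

Finally, $\eta(0)=-w(0)$, so $\Psi=-w^T\psi$ at time zero. By \eqref{b3} and \eqref{b1}, $\Psi(0)\le BQ(0)\le B\|\xi(0)\|_\Theta^2$, and thus $E(0)\le D_0^2$. Since $\Theta\succeq2I$ and $Su=\mu\xi'$, the bounds \eqref{decay} and \eqref{speed} imply \eqref{est}.
\end{proof}

The proof remains valid if $\theta$ and $\omega$ are replaced by upper bounds and $\lambda_+$ by a positive lower bound.

\medskip
\textit{Operation without global data:} Take $\mu=T/(T-t)^2$, so that $\tau=t/(T-t)$ and $\mu=(1+\tau)^2/T$. By \eqref{est}, every fixed $\alpha$ then gives \eqref{goal} and vanishing inputs on every network. To retain the accelerated count as well, the agents can sweep through values of $\alpha$. Divide the $\tau$-axis into consecutive epochs $j=1,2,\dots$. Epoch $j$ consists of phases $k=-j,\dots,j$, where phase $k$ has length $j^3/(1+k^2)$ and uses $\alpha=2^k$. All agents broadcast at the start of a phase and follow \eqref{trig} within it. The vectors $x_i$ and $y_i$ are carried over. Agent $i$ then needs only $T$, the time, $S_i$ and $|\mathcal N_i|$.

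\begin{theorem}\label{blind}
On every connected undirected network with definite scalings, this protocol achieves \eqref{goal}, and $u(t)\to0$ as $t\to T$. Let $k_*$ be an integer nearest to $\log_2\alpha_*$. For a fixed network and initial state, as $\delta\to0$, each agent makes at most
\[
(1152+o(1))\,(1+k_*^2)\,K_*\ln(1/\delta)
\]
broadcasts before $\max_i\|S_ix_i-x^v\|\le\delta$ holds permanently.
\end{theorem}

\begin{proof}
The sum $\sum_i\sgn(S_i)y_i$ is constant, so $\sum_i\eta_i=0$ in every phase. This is the only property of the initial state used for \eqref{decay} and \eqref{speed}, which therefore apply to each phase. Let
\[
\mathcal E=\sum_i\big(\|S_ix_i-x^v\|^2+\|S_iy_i-x^v\|^2\big).
\]
In phase $k$, we have $C^{-1}4^{-|k|}\mathcal E\le E\le C4^{|k|}\mathcal E$, with $C$ depending only on the network. Running that phase for a transformed time $s$ multiplies $\mathcal E$ by at most $5C^216^{|k|}e^{-s/(18K(2^k))}$.

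The product of the prefactors through epoch $J$ is $e^{O(J^3)}$. Every epoch $j\ge|k_*|$ contains the phase $k_*$, and $K(2^{k_*})\le2K_*$. Throughout epoch $J$, therefore,
\[
\mathcal E\le\exp\Big(-\frac{J^4}{144(1+k_*^2)K_*}+O(J^3)\Big).
\]
Since $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$, epoch $J$ ends by $\tau=J^4+O(J^3)$. Up to then, each agent has made at most $4J^4+O(J^3)$ broadcasts. Requiring $\mathcal E\le\delta^2$ gives the stated count. By \eqref{speed}, the input in a phase of epoch $J$ is at most $O(J^82^J)$ times the value of $\sqrt{\mathcal E}$ at the start of that phase. Hence it tends to zero.
\end{proof}

\textit{Optimality of the number of rounds:} A \emph{round} is an instant at which at least one agent transmits. Assign to agent $i$ a subspace $\mathcal M_i\subseteq\mathbb R^d$. Initially, it is the smallest subspace that contains $x_i(0)$ and is invariant under $S_i$ and $S_i^T$. At each round, it becomes the smallest such invariant subspace containing the previous subspaces of $i$ and of its neighbors. A protocol is \emph{linear-span} if $x_i(t)\in\mathcal M_i$ at all times.

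This class allows unlimited memory and arbitrary choices of scalar gains and transmission times. It contains \eqref{old} and \eqref{law}. It excludes, for example, flooding the matrices $S_i$ and solving for $x^v$. The next proof adapts the alternating-coordinate argument of \cite{arjevani,scaman} to rotations; see \cite{kovalev} for the corresponding bound for monotone operators.

\begin{theorem}\label{span}
Let $0<\theta<\pi/2$ and $0<\delta<1$. Let $n$ be a multiple of $6$, and let $d=2m$ with $m\ge3+\frac13\tan\theta\ln(1/\delta)$. On the path with $n$ nodes there are orthogonal positive definite scalings with angle $\theta$ and $\sqrt\chi=1/\sin(\pi/(2n))\le n$, and unit initial states, for which every linear-span protocol needs at least
\[
n\Big(\frac{\tan\theta}{9}\ln\frac1\delta-1\Big)
\]
rounds before any agent has $\|S_ix_i-x^v\|\le\delta$.
\end{theorem}

\begin{proof}
Identify $\mathbb R^d$ with $\mathbb C^m$, with standard basis $b_1,\dots,b_m$, and let $x_i(0)=b_1$. Split the path into three equal consecutive groups. In the left group, $S_i$ acts on each coordinate pair $(j,j+1)$ with $j$ odd by the real rotation matrix of angle $\theta$. In the right group, it does so for $j$ even. On every coordinate not covered by these pairs, and on all coordinates in the middle group, $S_i$ multiplies by $e^{(-1)^i\mathrm i\theta}$. Then $H_i=\cos\theta\,I$, which gives the stated values of the angle and of $\chi$.

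Each group has even size, so
\[
\sum_iS_i^{-1}=\frac n3\,(3\cos\theta\,I-\sin\theta\,J),\qquad
J=\sum_{j<m}(b_{j+1}b_j^T-b_jb_{j+1}^T).
\]
Let $p_1,\dots,p_m$ be the coordinates of $x^v$, and put $p_0=3/\sin\theta$, $p_{m+1}=0$ and $a=3\cot\theta$. The equation defining $x^v$ reads
\[
p_{j-1}=ap_j+p_{j+1},\qquad 1\le j\le m .
\]
Thus $p_0,\dots,p_m$ are positive multiples of $p_m$, and hence are all positive. It follows that $p_{j-1}+p_j\le(1+a)(p_j+p_{j+1})$, so $p_j+p_{j+1}\ge3e^{-aj}$ for $j\le m$.

Let $F_j$ be the complex span of $b_1,\dots,b_j$. Let $R_j$ be the least number of rounds after which some $\mathcal M_i$ is not contained in $F_j$. For $j<m$, only one end group fails to preserve $F_j$, and this group alternates with $j$. After $R_j+l$ rounds, only agents within $l$ hops of that group can have left $F_j$. The first agent to leave $F_{j+1}$ belongs to the opposite group and has also left $F_j$. Hence $R_{j+1}\ge R_j+n/3$, and $R_j\ge(j-1)n/3$.

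After $R$ rounds, every $S_ix_i$ therefore lies in $F_{j-1}$, where $j=3+\lfloor3R/n\rfloor$. If $R$ is below the stated bound, then $j\le m$ and $aj<\ln(1/\delta)$. In that case
\[
\|S_ix_i-x^v\|\ge(p_j+p_{j+1})/\sqrt2>\delta .\qedhere
\]
\end{proof}

On these networks $\|x^v\|\le\sec\theta$, so $D_0$ is bounded independently of $d$. Apply Theorem~\ref{main} with $\alpha=\alpha_*$ and common broadcasts spaced $1/4$ apart in $\tau$. It reaches accuracy $\delta$ within $144K_*\ln(1/\delta)+O(1)$ rounds as $\delta\to0$. If $n\ge\sec\theta$, then $K_*\le3n\sec\theta$, and the leading terms of the two bounds differ by at most an absolute constant times $1/\sin\theta$. Thus the dependence on $\chi$ is optimal for each fixed $\theta>0$. For $\theta\ge\pi/4$ and $n\ge\sec\theta$, the dependence on $\theta$ is optimal as well. The lower bound applies to the prescribed-time problem with $\delta=U(T-t)$, since \eqref{goal} and $\|u_i\|\le U$ force this accuracy at time $t$.

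\medskip
\textit{Limits of the original law:} On a ring with a fixed common rotation, Theorem~\ref{main} gives $O(n)$ broadcasts per unit of $\ell$, also with synchronous broadcasts. The law \eqref{old} cannot match this. The exponent below is of the form known from polynomial iterations on sectors; see \cite{angle}.

\begin{theorem}\label{static}
For $0<\theta<\pi/2$ there is $c_\theta>0$ such that the following holds for all sufficiently large even $n$. Consider the ring with $d=2$, $S_i=e^{\mathrm i\theta}$ and $Sx(0)=(1,0,\dots,0)\in\mathbb C^n$. Apply \eqref{old} with any positive continuous gain and any common broadcast instants starting at $0$, possibly state-dependent. Let $R(t)<\infty$ be their number in $[0,t]$. If the inputs are bounded and \eqref{goal} holds, then
\[
\liminf_{t\to T}\frac{R(t)}{\ell(t)}\ge c_\theta\,n^{\pi/(\pi-\theta)} .
\]
\end{theorem}

\begin{proof}
Put $g(v)=\ln|1-ve^{\mathrm i\theta}|$, $\rho=\pi/(2\pi-2\theta)\in(1/2,1)$, and $a_k=\sin^2(\pi k/n)$ for $1\le k\le n/2$. Let $\gamma_j$ be four times the integral of $\mu$ over the $j$th holding interval in $[0,t]$. The $k$th Fourier coefficient of $Sx$ is initially nonzero, and that interval multiplies it by $1-\gamma_ja_ke^{\mathrm i\theta}$. The hypotheses make this coefficient $O(T-t)$. Hence
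\begin{equation}\label{modes}
\sum_{j=1}^{R(t)}g(\gamma_ja_k)\le-\ell(t)+O(1),\qquad 1\le k\le n/2 .
\end{equation}
We construct a positive combination of the $g(\gamma a_k)$ that is bounded below uniformly in $\gamma\ge0$.

From $|1-ve^{\mathrm i\theta}|\ge\sin\theta\max(1,v)$, we get
\begin{equation}\label{gb}
|vg'(v)|\le\frac{\min(v,1)}{\sin\theta},\qquad g(v)\ge-\frac{\min(v,1)}{\sin\theta}.
\end{equation}
For $|\arg\zeta|<\pi$, the classical Mellin integral is
\[
\int_0^\infty\ln(1+\zeta s)\,s^{-1-\rho}ds=\frac{\pi\zeta^\rho}{\rho\sin\pi\rho}.
\]
At $\zeta=ve^{-\mathrm i(\pi-\theta)}$ its real part vanishes. We may therefore define
\[
F(v)=\int_1^\infty g(vs)s^{-1-\rho}ds=-\int_0^1g(vs)s^{-1-\rho}ds .
\]
The function $g$ is negative on $(0,2\cos\theta)$ and positive beyond it, so for each $v>0$ one of these expressions shows that $F(v)>0$. Moreover, $F$ is continuous, $F(v)/v\to\cos\theta/(1-\rho)$ as $v\to0$, and $F(v)\to\infty$ as $v\to\infty$. Together with \eqref{gb}, this gives a constant $c_1=c_1(\theta)>0$ such that
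\begin{equation}\label{Fb}
c_1\min(v,1)\le F(v)\le\frac{g(v)}\rho+\frac1{\rho^2\sin\theta}.
\end{equation}

Fix an integer $1\le k_0<n/2$, and let $a=a_{k_0}$ and $\nu_k=\int_{a_k}^{a_{k+1}}s^{-1-\rho}ds$ for $k_0\le k<n/2$. For $s\in[a_k,a_{k+1}]$, we have
\[
\ln(s/a_k)\le\frac2k\le\frac{4\pi}{n\sqrt s},\qquad \min(\gamma s,1)\le\frac sa\min(\gamma a,1).
\]
Also $n\sqrt a\ge2k_0$. By \eqref{gb}, the sum $\sum_k\nu_kg(\gamma a_k)$ therefore differs from
\[
\int_a^1g(\gamma s)s^{-1-\rho}ds=a^{-\rho}F(\gamma a)-F(\gamma)
\]
by at most
\[
\frac{2\pi}{k_0(\rho-\frac12)\sin\theta}\;a^{-\rho}\min(\gamma a,1).
\]
Choose $k_0$, depending only on $\theta$, so that the leading fraction is at most $c_1/2$. Put $W=\frac12c_1a^{-\rho}\sin\theta$. Then \eqref{gb} and \eqref{Fb} give, for all $\gamma\ge0$,
\[
\sum_k\nu_kg(\gamma a_k)+\frac1\rho\,g(\gamma a_{n/2})+Wg(\gamma a_{k_0})\ge-\frac1{\rho^2\sin\theta}.
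\]
Summing over $\gamma=\gamma_j$ and using \eqref{modes} yields $R(t)\ge\rho^2W\ell(t)\sin\theta-O(1)$. The claim follows from $a^{-\rho}\ge(n/(\pi k_0))^{2\rho}$.
\end{proof}

As in \cite{sw}, exact convergence at $T$ relies on an unbounded gain, and broadcasts may accumulate at $T$. The estimate \eqref{est} also provides a practical version, of the kind left for future work there. For $0<\delta<1$, the constant gain $\mu=(36K/T)\ln(1/\delta)$ gives $\|S_ix_i(T)-x^v\|\le2\delta D_0$. Each agent then broadcasts at most $1+144K\ln(1/\delta)$ times, at intervals of at least $1/(4\mu)$. The numerical constants have not been optimized, so the guaranteed count is smaller than that of \cite{sw} only when $\chi$ is large.

\section{Conclusion}
With one local vector per agent, prescribed-time MSC on connected undirected graphs can be achieved with vanishing inputs and asynchronous events. The tuned controller makes $O(\sqrt\chi\sec\theta+\sec^2\theta)$ broadcasts per agent per halving of the remaining time. Global network data can be dispensed with at an asymptotic cost of a squared logarithmic factor. For fixed $\theta>0$, the square-root order is worst-case optimal for the rounds of linear-span protocols in high dimension, and the original law cannot attain it with synchronous broadcasts. We have not determined whether the term $\sec^2\theta$ is necessary, nor proved a lower bound on broadcasts per agent for deliberately staggered schedules.

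\end{document}
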